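\documentclass[preprint]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\oeps}{\widehat\varepsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hE}{\widehat E}
\newcommand{\hK}{\widehat K}
\newcommand{\iu}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}

\title{The square-root law at the nearest passive system: generic validity and exceptional exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\oeps$ be the structured distance of a linear system to a locally nearest passive system, which we require to be asymptotically stable with nondegenerate feedthrough. Let $f(\eps)$ be the largest distance of the Hamiltonian spectrum from the imaginary axis that nearby perturbations of size $\eps$ can achieve. Fazzi, Guglielmi and Lubich proved a law $f(\eps)\sim\gamma\sqrt{\eps-\oeps}$ under hypotheses of uniqueness, smoothness, defectivity and eigenvector nondegeneracy. We show that none of these is needed for any linear perturbation structure and almost all data: $f^2$ then extends analytically across $\oeps$ with an explicit positive derivative. For arbitrary Jordan structure, under a constraint qualification and quadratic growth, $f$ obeys a power law with a rational exponent in $(0,1/2]$. For a class of structures that includes unrestricted perturbations of the output matrix in the positive real case, we characterize when the exponent is $1/2$. For this class and positive definite multipliers, the exponent is the largest ratio of geometric to algebraic multiplicity of an imaginary eigenvalue, and every rational number in $(0,1/2]$ occurs. Under a transversality condition we also characterize the square-root law for the distance to non-passivity.
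\end{abstract}

\begin{keywords} passivity enforcement, passivity radius, Hamiltonian matrix, eigenvalue optimization, Jordan structure, genericity
\end{keywords}

\begin{AMS}15A18, 65K05, 90C31, 93B60, 93C05\end{AMS}

\section{Introduction}

\subsection{Preliminaries}
A real system $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states, $m$ inputs and $p$ outputs will be regarded as a point
\[
X=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\in\XX=\R^{(n+p)\times(n+m)},\qquad N=\dim\XX .
\]
We write $G(s)=(sI-A)^{-1}B$, $H(s)=CG(s)+D$ and $H^\sim(s)=H(-s)^\top$. Two notions of passivity are treated together, by means of the Popov function
\[
\Phi(\cdot,X)=\begin{cases}H+H^\sim&\text{in the {\it positive real} case }(p=m),\\
I-H^\sim H&\text{in the {\it bounded real} case}.\end{cases}
\]
We call $X$ {\it admissible} if all eigenvalues of $A$ have negative real part and $R=\Phi(\infty,X)\succ0$. We call $X$ {\it passive} if it is admissible and $\Phi(\iu\omega,X)\succeq0$ for all $\omega\in\R$, and {\it strictly passive} if these matrices are positive definite.

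An admissible system has a Hamiltonian matrix $M(X)$, recalled in \eqref{M} below. It is strictly passive exactly when
\[
\alpha(X)=\min\{|\operatorname{Re}\lambda|:\ \lambda\text{ is an eigenvalue of }M(X)\}
\]
is positive. Perturbations have the form $L[Z]$, where $L:\R^{k\times l}\to\XX$ is a given linear map. Their size is the Frobenius norm $\|Z\|$.

\subsection{Objective}\label{sec:objective}
We study the optimal value of $\alpha$ near the solutions of two nearness problems.
\begin{itemize}
\item {\it Problem 1 (passivity enforcement).} Let $\hZ\ne0$ be a local minimizer of $\|Z\|$ among those $Z$ for which $X+L[Z]$ is passive, and let $\oeps=\|\hZ\|$. With a sufficiently small closed ball $\mathcal U$ around $\hZ$, put
\begin{equation}\label{f}
f(\eps)=\max\{\alpha(X+L[Z]):\ Z\in\mathcal U,\ \|Z\|\le\eps\},\qquad\eps\ge\oeps .
\end{equation}
\item {\it Problem 2 (distance to non-passivity).} Let $\oeps>0$ be such that $X+L[Z]$ is admissible for $\|Z\|\le\oeps$ and strictly passive for $\|Z\|<\oeps$, while $\mathcal Z=\{Z:\|Z\|=\oeps,\ \alpha(X+L[Z])=0\}$ is nonempty. Put
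\begin{equation}\label{f2}
f_2(\eps)=\min\{\alpha(X+L[Z]):\ \|Z\|\le\eps\},\qquad\eps\le\oeps .
\end{equation}
\end{itemize}
In both problems, admissibility of the limit systems is part of the setting. If only $C$ is perturbed, Problem 1 is convex and the restriction to $\mathcal U$ has no effect for $\eps$ near $\oeps$. In all our theorems, $f$ and $f_2$ are strictly monotone near $\oeps$, so that the optimizers have norm exactly $\eps$.

Passivity enforcement through Hamiltonian eigenvalues goes back to Grivet-Talocia \cite{G04}. Fazzi, Guglielmi \& Lubich \cite{FGL} solve both problems by a two-level method, of the kind treated in \cite{GKL,GL}. Their outer iteration rests on the {\it square-root law}
\begin{equation}\label{sqrt}
f(\eps)=\gamma\sqrt{\eps-\oeps}\,(1+o(1))\quad\text{as }\eps\searrow\oeps,\qquad\gamma>0 .
\end{equation}
Adapting an argument of Guglielmi, Kressner \& Lubich \cite{GKL}, they prove \eqref{sqrt} along a branch of local optimizers \cite[Section 3]{FGL}. They assume that the branch is smooth, that the critical eigenvalue is unique and simple, that it tends to a defective double eigenvalue, that the gradient has a nonzero limit, and that the eigenvectors satisfy a nondegeneracy condition. All these hypotheses concern the unknown optimizers. We ask for which data the law holds and what replaces it when it fails.

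The motion of imaginary Hamiltonian eigenvalues under perturbations is analyzed by Alam et al.\ \cite{ABKMM} and, for the larger Jordan blocks that arise in passivity analysis, by Mehrmann \& Xu \cite{MX}. Mitchell \& Van Dooren \cite{MV} prove quadratic convergence of a method for a related one-parameter passivity problem, assuming a smooth path of optimizers. We know of no earlier result that proves \eqref{sqrt} for generic data or determines the exponent of \eqref{f} at a derogatory eigenvalue.

\subsection{Recap: Hamiltonian matrices and spectral factors}
Put $(Q,S)=(0,C)$ in the positive real case and $(Q,S)=(-C^\top C,-D^\top C)$ in the bounded real case. Then $\Phi=G^\sim QG+SG+G^\sim S^\top+R$, and
\begin{equation}\label{M}
M(X)=M_0-\begin{pmatrix}B\\ S^\top\end{pmatrix}R^{-1}\begin{pmatrix}S&-B^\top\end{pmatrix},\qquad
M_0=\begin{pmatrix}A&0\\ Q&-A^\top\end{pmatrix}.
\end{equation}
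This is the matrix of \cite{FGL}, up to similarity by $\operatorname{diag}(I,-I)$ in the positive real case. Since $\Phi(s)=R+(S,\,-B^\top)(sI-M_0)^{-1}(B^\top,\,S)^\top$, the matrices $sI-M$ and $\Phi(s)$ are the two Schur complements of one block matrix. Hence, for any symmetric $Q$ and any $S$,
\begin{equation}\label{det}
\det(sI-M)\det R=\det(sI-A)\det(sI+A^\top)\det\Phi(s).
\end{equation}
For the same reason, the sizes of the Jordan blocks of $M$ at $\iu\omega$ are the partial multiplicities of $\Phi$ at $\iu\omega$.

For a passive system there are real matrices $P=P^\top$ and $K$ with
\begin{equation}\label{lure}
Q-A^\top P-PA=K^\top RK,\qquad S-B^\top P=RK .
\end{equation}
For controllable $(A,B)$ this is due to Willems \cite{W}, and the spectrum of $A-BK$ can be taken in the closed left half-plane. The general case follows from the Kalman decomposition: as $A$ is stable, the remaining blocks of $P$ are given by uniquely solvable Sylvester and Lyapunov equations. Because $AG+B=sG$, the equations \eqref{lure} imply
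\begin{equation}\label{factor}
\Phi=W^\sim RW,\qquad W=I+KG .
\end{equation}

We use standard facts on semialgebraic sets \cite{BCR}: quantifier elimination, partition into finitely many smooth manifolds, dimension theory, Sard's theorem, and Puiseux expansions of semialgebraic functions of one variable.

\subsection{Outline of the results and of the approach}
Theorem~\ref{thm:generic} holds for every $L$, both notions of passivity and all $X$ outside a semialgebraic set of dimension less than $N$. It states that $f^2$ extends analytically across $\oeps$ with a positive derivative, for which it gives a formula. This does not amount to verifying the hypotheses of \cite{FGL} generically. Their uniqueness hypothesis can fail on an open set of data, because several eigenvalues reach the axis simultaneously.

The other results allow any Jordan structure. Under a constraint qualification and quadratic growth, $f(\eps)\sim\gamma(\eps-\oeps)^\theta$ with rational $\theta\le1/2$ (Theorem~\ref{thm:power}). If, in addition, the range of $L$ contains a certain subspace, then \eqref{sqrt} holds {\it if and only if} some imaginary eigenvalue carries a nonzero Lagrange multiplier and has only Jordan blocks of size two (Theorem~\ref{thm:exponent}). The same theorem gives $\theta$ exactly when every derogatory imaginary eigenvalue has a positive definite multiplier. The constraint qualification, growth and range conditions all hold automatically in the positive real case when all of $C$, and nothing else, is perturbed.

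The approach is to work with the spectral factor \eqref{factor} in place of eigenvectors. A change of $K$ of size $\eta$ preserves passivity and increases the distance by only $O(\eta^2)$. It acts on the Hamiltonian spectrum as a state feedback, which can link several Jordan blocks into one cycle.

Several ingredients are borrowed. Gillis \& Sharma \cite{GS} use a related parametrization of passive systems for computation. Cyclic coupling of Jordan blocks appears in an example of Wilkinson discussed in \cite{MBO}. The use of Sard's theorem for generic optimality conditions follows \cite{SR}; see also \cite{DIL}. The sensitivity argument for regular minimizers is that of Fiacco \cite{F}.

\subsection{Contents}
Section~\ref{sec:local} describes the neighborhood of a passive system with imaginary Hamiltonian eigenvalues. Section~\ref{sec:generic} treats Problem 1 for generic data, and Section~\ref{sec:exponent} treats it for arbitrary Jordan structure. Section~\ref{sec:two} deals with Problem 2. Section~\ref{sec:examples} contains examples.

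\section{Passive systems with imaginary Hamiltonian eigenvalues}\label{sec:local}
In this section $\hX$ is a passive system, and $A,B,C,D,G,Q,S,R$ refer to $\hX$. Throughout, $c$ denotes positive constants.

\subsection{Reduction to the contact frequencies}
Let $0\le\omega_1<\dots<\omega_J$ be the nonnegative frequencies at which $\Phi(\iu\omega,\hX)$ is singular. We call them {\it contact frequencies} and assume $J\ge1$. Let $a_j$ and $g_j$ be the algebraic and geometric multiplicities of $\iu\omega_j$ as an eigenvalue of $M(\hX)$. Let the $g_j$ columns of $V_j$ be an orthonormal basis of $\ker\Phi(\iu\omega_j,\hX)$, chosen real if $\omega_j=0$. Define
\[
T_j[Y]=V_j^*\,\partial_X\Phi(\iu\omega_j,\hX)[Y]\,V_j,\qquad T=(T_1,\dots,T_J):\XX\to\HH .
\]
Here $\HH$ is the real space of tuples of Hermitian $g_j\times g_j$ matrices, real if $\omega_j=0$, with the trace inner product.

Write $\Phi(\iu(\omega_j+z),\hX+Y)$ in a unitary basis $(V_j,V_j^\perp)$. Its lower right block is positive definite at $(z,Y)=(0,0)$. Let $\Theta_j(z,Y)$ be the Schur complement of that block. It is analytic near $(0,0)$ and Hermitian for real $z$. For small $Y$, the system $\hX+Y$ is passive exactly when $\Theta_j(\xi,Y)\succeq0$ for all $j$ and all real $\xi$ in a fixed neighborhood of $0$. Since $\Theta_j(0,0)=0$ and $\Theta_j(\xi,0)\succeq0$, we have
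\begin{equation}\label{expansion}
\Theta_j(z,Y)=z^2\Gamma_j+T_j[Y]+O(|z|^3+|z|\|Y\|+\|Y\|^2),\qquad\Gamma_j\succeq0 .
\end{equation}
By Rellich's theorem \cite{K}, $\Theta_j(\xi,0)$ has an analytic unitary diagonalization. The orders of vanishing of its nonnegative eigenvalues are the sizes of the Jordan blocks at $\iu\omega_j$. These sizes are therefore even, and $\operatorname{rank}\Gamma_j$ is the number of blocks of size two. In particular,
\[
a_j=2g_j\iff\Gamma_j\succ0\iff\text{all Jordan blocks at $\iu\omega_j$ have size two.}
\]
The Weierstrass preparation theorem gives
\begin{equation}\label{weier}
\det\Theta_j(z,Y)=u_j(z,Y)\prod_{i=1}^{a_j}(z-z_{ji}(Y)),\qquad u_j\text{ analytic},\quad u_j(0,0)>0 .
\end{equation}
The numbers $\iu(\omega_j+z_{ji}(Y))$ are the eigenvalues of $M(\hX+Y)$ near $\iu\omega_j$. Thus $\alpha(\hX+Y)=\min_{j,i}|\operatorname{Im}z_{ji}(Y)|$ for small $Y$.

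\begin{lemma}\label{lem:local}
The following statements hold for small $z$ and $Y$.
\begin{enumerate}
\item[(i)] $|\det\Theta_j(0,Y)|\ge c\,\alpha(\hX+Y)^{a_j}$.
\item[(ii)] If $\Theta_j(z,Y)v=0$ with $\|v\|=1$ and $z=\xi+\iu\sigma$, then
\[
v^*\Theta_j(\xi,Y)v=\sigma^2\bigl(v^*\Gamma_jv+O(|z|+\|Y\|)\bigr).
\]
In particular, $\Theta_j(\xi,Y)\succeq\mu I$ with $\mu>0$ implies $\sigma^2\ge c\mu$.
\item[(iii)] Suppose that all $a_j=2$. For a system near $\hX$, let $h_j=(\lambda-\lambda')^2/4$, where $\lambda,\lambda'$ are its two Hamiltonian eigenvalues near $\iu\omega_j$. Then $h_j$ is real analytic, with derivative $T_j/\Gamma_j$ at $\hX$. The system is passive exactly when all $h_j\ge0$, and then $\alpha^2=\min_jh_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{weier}. For (ii), the function $\varphi=v^*\Theta_j(\cdot,Y)v$ is real on the real axis, so
\[
0=\operatorname{Re}\varphi(\xi+\iu\sigma)=\varphi(\xi)-\tfrac12\sigma^2\varphi''(\xi)+O(\sigma^4).
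\]
Moreover $\frac12\varphi''(\xi)=v^*\Gamma_jv+O(|\xi|+\|Y\|)$.

In (iii), $\Theta_j$ is scalar and its zeros are symmetric about the real axis. Hence \eqref{weier} reads $\Theta_j=u_j\cdot((z-\zeta_j)^2+h_j)$, where $\zeta_j$ and $h_j$ are real analytic and vanish at $\hX$, and $u_j(0,0)=\Gamma_j$. All claims follow from this formula.
\end{proof}

\subsection{Perturbing the spectral factor}
Fix a solution $(\widehat P,\hK)$ of \eqref{lure} and put
\[
F_K=A-BK,\qquad F=F_{\hK},\qquad U_j=G(\iu\omega_j)V_j .
\]
For $\Delta\in\R^{m\times n}$ define, in the positive real and bounded real case respectively,
\begin{equation}\label{D}
\mathcal D[\Delta]=\begin{pmatrix}0&0\\ \Delta&0\end{pmatrix},\ \ \beta=0,
\qquad\text{and}\qquad
\mathcal D[\Delta]=-\begin{pmatrix}B\Delta&0\\ D\Delta&0\end{pmatrix},\ \ \beta=1 .
\end{equation}
With $\Xi=I+\beta\Delta G$ we have
\begin{equation}\label{Xi}
\Xi^\sim\,\Phi(\cdot,\hX+\mathcal D[\Delta])\,\Xi
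=\Phi(\cdot,\hX)+\Delta G+G^\sim\Delta^\top+\beta\,G^\sim\Delta^\top\Delta G .
\end{equation}
This is immediate for $\beta=0$. For $\beta=1$ it holds because the perturbed transfer function is $H\Xi^{-1}$.

\begin{lemma}\label{lem:onto}
The imaginary eigenvalues of $F$ are the numbers $\pm\iu\omega_j$. The eigenvalue $\iu\omega_j$ has algebraic multiplicity $b_j=a_j/2$, and the $g_j$ columns of $U_j$ are a basis of its eigenspace. The map $T\mathcal D$ is onto $\HH$.
\end{lemma}

\begin{proof}
Since $\det W(s)=\det(sI-F)/\det(sI-A)$, equations \eqref{det} and \eqref{factor} give $\det(sI-M(\hX))=\det(sI-F)\det(sI+F^\top)$. As $F$ is real, this yields the algebraic multiplicities.

By \eqref{factor}, $\ker\Phi(\iu\omega_j,\hX)=\ker W(\iu\omega_j)$. The maps $v\mapsto G(\iu\omega_j)v$ and $x\mapsto-\hK x$ are mutually inverse between this kernel and $\ker(\iu\omega_jI-F)$. This proves the claim on $U_j$.

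The columns of all $U_j$, together with those of $\overline{U_j}$ for $\omega_j>0$, are therefore linearly independent. Given $\Lambda\in\HH$, there is thus a real $\Delta$ with $\Delta U_j=\frac12V_j\Lambda_j$ for all $j$. By \eqref{Xi}, $T_j\mathcal D[\Delta]=V_j^*\Delta U_j+U_j^*\Delta^\top V_j=\Lambda_j$.
\end{proof}

\begin{lemma}\label{lem:family}
For $K$ near $\hK$ and small symmetric $Q_0$ there is an analytic function $\Delta=\Delta(K,Q_0)$ with $\Delta(\hK,0)=0$ such that
\begin{equation}\label{family}
\Xi^\sim\,\Phi(\cdot,\hX+\mathcal D[\Delta])\,\Xi=(I+KG)^\sim R(I+KG)+G^\sim Q_0G .
\end{equation}
The system $\hX+\mathcal D[\Delta]$ is passive if $Q_0\succeq0$. Its Hamiltonian matrix has the same characteristic polynomial as
\begin{equation}\label{model}
\begin{pmatrix}F_K&BR^{-1}B^\top\\ Q_0&-F_K^\top\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the equations
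\[
Q+\beta\Delta^\top\Delta-A^\top P-PA=K^\top RK+Q_0,\qquad S+\Delta-B^\top P=RK
\]
for $P=P^\top$ and $\Delta$. At $(K,Q_0)=(\hK,0)$ they are solved by $(\widehat P,0)$. The Jacobian with respect to $(P,\Delta)$ is block triangular there, and its diagonal blocks are an invertible Lyapunov operator and the identity. The implicit function theorem provides $\Delta(K,Q_0)$. Then \eqref{family} follows from \eqref{Xi} in the same way as \eqref{factor} follows from \eqref{lure}, and it implies the passivity statement.

The perturbed state matrix is $A-\beta B\Delta$, and $\det\Xi=\det(sI-A+\beta B\Delta)/\det(sI-A)$. So the right-hand side of \eqref{det} for the perturbed system equals that for the data $(A,B,Q_0+K^\top RK,RK,R)$. For these data, formula \eqref{M} gives \eqref{model}.
\end{proof}

\section{The square-root law for Problem 1 with generic data}\label{sec:generic}
For a local minimizer $\hZ$ we write $\hX=X+L[\hZ]$ and $\hE=\hZ/\oeps$, and use the notation of Section~\ref{sec:local} at $\hX$. We have $J\ge1$, since otherwise $\hZ$ could be shortened.

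\subsection{Lagrange multipliers}
We begin with a constraint qualification, which will turn out to hold for generic data.

\begin{assumption}\label{ass:cq}
There is $d\in\R^{k\times l}$ with $T_jL[d]\succ0$ for all $j$.
\end{assumption}

For any such $d$, small $\tau>0$ and small real $\xi$, integration of the derivative with respect to $\tau$ gives
\begin{equation}\label{inward}
\Theta_j(\xi,\tau L[d])\succeq\Theta_j(\xi,0)+c\tau I\succeq c\tau I .
\end{equation}

\begin{lemma}\label{lem:mult}
Under Assumption~{\rm\ref{ass:cq}} there is a {\rm multiplier}, that is, $\Lambda\in\HH$ with all $\Lambda_j\succeq0$ and $\hE=L^*T^*[\Lambda]$. If $TL$ is onto, the assumption holds and the multiplier is unique.
\end{lemma}

\begin{proof}
By \eqref{inward} and local minimality, $\langle\hE,d\rangle\ge0$ whenever all $T_jL[d]\succ0$. The subspace $\{(TL[d],-\langle\hE,d\rangle)\}$ therefore misses the open cone of positive definite elements of $\HH\times\R$. Separation gives a nonzero positive semidefinite $(\Lambda,\lambda_0)$ with $L^*T^*[\Lambda]=\lambda_0\hE$. Testing with the $d$ of Assumption~\ref{ass:cq} excludes $\lambda_0=0$, and we divide by $\lambda_0$. If $TL$ is onto, then $L^*T^*$ is injective.
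\end{proof}

\subsection{The exceptional set}
The {\it type} of a passive system consists of $J$, the pairs $(a_j,g_j)$, and the information whether $\omega_1=0$. There are finitely many types. Each defines a semialgebraic set and determines $\dim\HH$.

\begin{lemma}\label{lem:dim}
If a type has $a_j>2$ for some $j$, then the set of passive systems of this type has dimension less than $N-\dim\HH$.
\end{lemma}

\begin{proof}
The set of triples $(X,P,K)$ that satisfy \eqref{lure}, with $X$ of the given type, projects onto the set in question. We map it to $\R^N$ by
\[
(X,P,K)\mapsto(F,B,C_K,D),\qquad F=A-BK,
\]
where $C_K=K$ in the positive real case and $C_K=C-DK$ in the bounded real case.

This map is injective. In the positive real case, $A=F+BK$, and \eqref{lure} determines first $P$ and then $C$. In the bounded real case, \eqref{lure} becomes
\[
K^\top K-F^\top P-PF=C_K^\top C_K,\qquad K+B^\top P=-D^\top C_K .
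\]
For two preimages, subtraction gives $K_1-K_2=-B^\top(P_1-P_2)$ and then
\[
(F+BK_1)^\top(P_1-P_2)+(P_1-P_2)(F+BK_2)=0 .
\]
Both matrices $F+BK_i=A_i$ are stable. Hence $P_1=P_2$, and the preimages coincide.

It remains to bound the dimension of the set of possible matrices $F$, whose imaginary eigenvalues are described by Lemma~\ref{lem:onto}. The similarity orbit of $F$ has codimension $\sum_\lambda e_\lambda$, where $\lambda$ runs over the distinct complex eigenvalues and $e_\lambda=\sum_{i,i'}\min(n_i,n_{i'})$ for the Jordan block sizes $n_i$ at $\lambda$ \cite{A}. Thus $e_\lambda\ge1$ always, and $e_\lambda\ge b_j+g_j^2-g_j$ at $\pm\iu\omega_j$.

The orbits with fixed block sizes are parametrized by the eigenvalues. Those off the imaginary axis contribute as many real parameters as there are distinct ones. Each pair $\pm\iu\omega_j\ne0$ contributes one parameter, and the eigenvalue $0$ contributes none. So the set of possible $F$ has codimension at least $\sum_j\kappa_j$, where
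\[
\kappa_j=b_j+g_j^2-g_j\quad(\omega_j=0),\qquad \kappa_j=2(b_j+g_j^2-g_j)-1\quad(\omega_j>0).
\]
The $j$th factor of $\HH$ has dimension $g_j(g_j+1)/2$ and $g_j^2$ in these two cases. The number $\kappa_j$ exceeds this dimension by
\[
(b_j-g_j)+\tfrac12g_j(g_j-1)\qquad\text{and}\qquad 2(b_j-g_j)+g_j^2-1,
\]
respectively. Both expressions are nonnegative and vanish only for $b_j=g_j=1$.
\end{proof}

\begin{lemma}\label{lem:exc}
For every $L$ there is a semialgebraic set $\mathcal E_L\subset\XX$ of dimension less than $N$ with the following properties. Let $X\notin\mathcal E_L$, and let $\hX=X+L[\hZ]$ be any passive system with $J\ge1$.
\begin{enumerate}
\item[(i)] The map $TL$ is onto.
\item[(ii)] If $\hZ\in\ran L^*T^*$, then all $a_j=2$.
\item[(iii)] In that case $\hZ=L^*[\sum_j\widehat\mu_j\nabla h_j(\hX)]$ with all $\widehat\mu_j\ne0$, and the equations
\begin{equation}\label{kkt}
Z-L^*\Bigl[\sum_j\mu_j\nabla h_j(X+L[Z])\Bigr]=0,\qquad h_j(X+L[Z])=\tau\quad(1\le j\le J)
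\end{equation}
have a nonsingular Jacobian with respect to $(Z,\mu)$ at $(\hZ,\widehat\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition the set of passive systems into finitely many smooth semialgebraic manifolds $\mathcal S$. Include in $\mathcal E_L$ the critical values of the maps $\mathcal S\times\R^{k\times l}\to\XX$, $(X',Z)\mapsto X'-L[Z]$. Then $\ran L$ and the tangent space at $\hX$ of the manifold $\mathcal S$ containing $\hX$ together span $\XX$.

For $v\in\ran V_j$, the function $X'\mapsto v^*\Phi(\iu\omega_j,X')v$ is nonnegative on $\mathcal S$ and zero at $\hX$. Hence $T$ vanishes on the tangent space. Since $T$ is onto by Lemma~\ref{lem:onto}, so is $TL$.

(ii) Consider the pairs $(X',Y)$, where $X'$ is passive with some $a_j>2$ and $Y$ lies in the range of the map $T^*$ formed at $X'$. They make up a semialgebraic set, of dimension less than $N$ by Lemma~\ref{lem:dim}. Include in $\mathcal E_L$ its image under $(X',Y)\mapsto X'-LL^*[Y]$.

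(iii) Let $\mathcal S_J$ be the set of passive systems with exactly $J$ contact frequencies and all $a_j=2$. Locally it is given by $h_1=\dots=h_J=0$. The gradients are independent and span $\ran T^*$, by Lemmas~\ref{lem:local}(iii) and \ref{lem:onto}. Thus
\begin{equation}\label{Psi}
\Psi:\mathcal S_J\times\R^J\to\XX,\qquad\Psi(X',\mu)=X'-LL^*\Bigl[\sum_j\mu_j\nabla h_j(X')\Bigr]
\end{equation}
is a smooth semialgebraic map between $N$-dimensional manifolds. Include in $\mathcal E_L$ its critical values and the images of the sets $\{\mu_j=0\}$.

Since $X=\Psi(\hX,\widehat\mu)$, all $\widehat\mu_j$ are nonzero and the derivative of $\Psi$ at $(\hX,\widehat\mu)$ is invertible. Let $(\delta Z,\delta\mu)$ lie in the kernel of the Jacobian of \eqref{kkt}. The last $J$ equations say that $L[\delta Z]$ is tangent to $\mathcal S_J$. Applying $L$ to the first equation shows that $(L[\delta Z],\delta\mu)$ lies in the kernel of the derivative of $\Psi$. So $L[\delta Z]=0$ and $\delta\mu=0$, and the first equation gives $\delta Z=0$.
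\end{proof}

\subsection{Analyticity of the squared optimal value}
We can now prove the first main result.

\begin{theorem}\label{thm:generic}
Let $L$ be any linear map, let $X\notin\mathcal E_L$, and let $\hZ$ be any local minimizer in Problem~{\rm1}. Then all $a_j=2$, and the multiplier is unique, with all $\Lambda_j>0$. The function $f^2$ extends analytically to a neighborhood of $\oeps$, and
\begin{equation}\label{gamma}
f(\eps)=\gamma\sqrt{\eps-\oeps}\,\bigl(1+O(\eps-\oeps)\bigr),\qquad
\gamma=\Bigl(\sum_{j=1}^J\Lambda_j\Gamma_j\Bigr)^{-1/2}.
\end{equation}
For $\eps>\oeps$ near $\oeps$ the maximizer in \eqref{f} is unique, and as a function of $\eps$ it extends analytically across $\oeps$. At the maximizer, the two Hamiltonian eigenvalues near each $\iu\omega_j$ have real parts $\pm f(\eps)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:exc}(i) and \ref{lem:mult} give a unique multiplier. So Lemma~\ref{lem:exc}(ii),(iii) apply, with $\widehat\mu_j=\oeps\Lambda_j\Gamma_j>0$. Consider the problem
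\begin{equation}\label{nlp}
\text{minimize }\tfrac12\|Z\|^2\quad\text{subject to}\quad Z\in\mathcal U,\quad h_j(X+L[Z])\ge\tau\ \text{ for all }j .
\end{equation}
For $\tau=0$ it is solved by $\hZ$, and the constraint gradients are independent because $TL$ is onto. By the second-order necessary condition, the Hessian of the Lagrangian is positive semidefinite on the tangent space of the constraints. It is definite there, since the Jacobian of \eqref{kkt} is nonsingular. As all $\widehat\mu_j>0$, the point $\hZ$ is a strict local minimizer, and for small $\mathcal U$ it is the only solution.

The implicit function theorem gives a locally unique analytic solution $(Z(\tau),\mu(\tau))$ of \eqref{kkt}. Since $Z(\tau)$ is feasible for \eqref{nlp}, minimizers exist and tend to $\hZ$ as $\tau\to0$. By independence of the gradients, they have multipliers that tend to $\widehat\mu$. These are positive, so all constraints $h_j\ge\tau$ are active. Hence $Z(\tau)$ is the only minimizer for small $\tau$.

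The function $\rho(\tau)=\|Z(\tau)\|$ is analytic. Differentiating $h_j=\tau$ gives $T_jL[Z'(0)]=\Gamma_j$, and therefore
\[
\rho'(0)=\langle\hE,Z'(0)\rangle=\sum_j\Lambda_j\Gamma_j>0 .
\]
By Lemma~\ref{lem:local}(iii), for small $\tau>0$ we have $f(\eps)^2\ge\tau$ exactly when $\eps\ge\rho(\tau)$. So $f^2$ is the inverse function of $\rho$, and the maximizer is $Z(f(\eps)^2)$. All assertions follow.
\end{proof}

The outer iteration of \cite[Section 4]{FGL} for solving $f(\eps_\delta)=\delta$ with small $\delta$ can be written as
\[
\eps_+=\eps-\frac{f(\eps)^2-\delta^2}{2f(\eps)f'(\eps)} .
\]

\begin{corollary}
In the setting of Theorem~{\rm\ref{thm:generic}} there are $\bar\eps>\oeps$ and $c_0$ such that $|\eps_+-\eps_\delta|\le c_0|\eps-\eps_\delta|^2$ for all $\eps\in(\oeps,\bar\eps]$ and all $\delta\in[0,f(\bar\eps)]$.
\end{corollary}

\begin{proof}
This is a Newton step for $f^2-\delta^2$. On a small interval $[\oeps,\bar\eps]$, the first derivative of $f^2$ is bounded away from zero and the second is bounded.
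\end{proof}

\begin{remark}\rm
In the guiding example of \cite{FGL}, only $C$ is perturbed, and $L$ depends on the controllable pair $(A,B)$ through a Cholesky factor of the Gramian. Lemma~\ref{lem:exc} and Theorem~\ref{thm:generic} remain valid for this dependence. Part (i) of the lemma involves only $\ran L$, which is fixed. In (ii) and (iii), $L$ is a smooth semialgebraic function of $X'$ whose derivative in the direction $L[\delta Z]$ is zero.
\end{remark}

\begin{remark}\rm
Along a branch as considered in \cite{FGL}, the eigenvector nondegeneracy condition can be dropped for all data. Under the other hypotheses, it is shown there that $f=\operatorname{Re}\lambda$ satisfies $f'=\kappa\|\mathsf G\|$. Here $\mathsf G$ is the rescaled gradient and $\kappa$ is the spectral norm of the spectral projector of $\lambda$. This projector equals $(M+\bar\lambda I)\Pi/(2f)$, where $\Pi$ is the spectral projector of the pair $\lambda,-\bar\lambda$. As $\eps\searrow\oeps$, the matrix $(M+\bar\lambda I)\Pi$ tends to the nilpotent part $\mathsf N\ne0$ at the double eigenvalue. Hence $(f^2)'\to\|\mathsf N\|_2\|\mathsf G(\oeps)\|$, which gives \eqref{sqrt} with $\gamma^2=\|\mathsf N\|_2\|\mathsf G(\oeps)\|$.
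\end{remark}

\section{The exponent for Problem 1 with arbitrary Jordan structure}\label{sec:exponent}
We now admit data in $\mathcal E_L$. Besides Assumption~\ref{ass:cq} we use quadratic growth.

\begin{assumption}\label{ass:growth}
There is $c>0$ such that $\|Z\|^2\ge\oeps^{\,2}+c\|Z-\hZ\|^2$ for all $Z\in\mathcal U$ for which $X+L[Z]$ is passive.
\end{assumption}

Suppose that only $C$ is perturbed. Then $v^*\Phi(\iu\omega,X+L[Z])v$ is concave in $Z$, so $\hZ$ is the projection of $0$ onto a closed convex set, and Assumption~\ref{ass:growth} holds with $c=1$. If some $X+L[Z_0]$ is strictly passive, concavity also gives Assumption~\ref{ass:cq}, with $d=Z_0-\hZ$.

\subsection{A power law}
Fix a multiplier $\Lambda$ and put $r_j=\operatorname{rank}\Lambda_j$.

\begin{theorem}\label{thm:power}
Under Assumptions~{\rm\ref{ass:cq}} and {\rm\ref{ass:growth}} there are $\gamma>0$ and a rational number $\theta$ such that
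\begin{equation}\label{power}
f(\eps)=\gamma(\eps-\oeps)^\theta(1+o(1))\quad\text{as }\eps\searrow\oeps,\qquad
\max_j\frac{g_j+r_j}{2a_j}\le\theta\le\frac12 .
\end{equation}
If $r_j\ge1$ and $a_j=2g_j$ for some $j$, then $\theta=1/2$.
\end{theorem}

\begin{proof}
Write $t=\eps-\oeps$. Inequality \eqref{inward} with $\tau=t/\|d\|$ and Lemma~\ref{lem:local}(ii) give $f(\eps)\ge c\sqrt t$.

Let $Z$ be a maximizer in \eqref{f} and put $Y=L[Z-\hZ]$. The system $\hX+Y$ is strictly passive, so Assumption~\ref{ass:growth} gives $Y=O(\sqrt t)$. The matrices $\Theta_j(0,Y)$ are therefore positive definite and of size $O(\sqrt t)$. By \eqref{expansion},
\[
\sum_j\tr\bigl(\Lambda_j\Theta_j(0,Y)\bigr)=\langle\hE,Z-\hZ\rangle+O(t)\le\|Z\|-\oeps+O(t)=O(t).
\]
Each summand is nonnegative. So the quadratic form of $\Theta_j(0,Y)$ is $O(t)$ on the unit sphere of $\ran\Lambda_j$. By the minimax principle, $r_j$ of its eigenvalues are $O(t)$. Thus
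\[
\det\Theta_j(0,Y)=O(t^{(g_j+r_j)/2}),
\]
and Lemma~\ref{lem:local}(i) gives $f(\eps)=O(t^{(g_j+r_j)/(2a_j)})$. The function $f$ is semialgebraic, and its Puiseux expansion yields \eqref{power}.

Now let $r_j\ge1$ and $a_j=2g_j$. After a constant congruence we may take $\Gamma_j=I$, so that
\[
\Theta_j(z,Y)=z^2I+\Theta_j(0,Y)+\mathcal R(z),\qquad\mathcal R(z)=O(|z|^3+|z|\sqrt t).
\]
Fix a large constant $q$ and consider the radii $\varrho=2^iq\sqrt t$, $0\le i\le g_j$. The $g_j+1$ intervals $(\varrho^2/2,2\varrho^2)$ are disjoint, so one of them contains no eigenvalue of $\Theta_j(0,Y)$. On the corresponding circle $|z|=\varrho$ we have
\[
\|(z^2I+\Theta_j(0,Y))^{-1}\|_2\,\|\mathcal R(z)\|_2\le2\varrho^{-2}\|\mathcal R(z)\|_2=O(\varrho+1/q).
\]
This is less than $1$ for large $q$ and small $t$. Scaling $\mathcal R$ to zero and using the argument principle, we see that $\det\Theta_j(z,Y)$ and $\det(z^2I+\Theta_j(0,Y))$ have equally many zeros in $|z|<\varrho$. For large $q$ the latter has a zero there, because $\Theta_j(0,Y)$ has an eigenvalue of size $O(t)$. Hence $f(\eps)=O(\sqrt t)$.
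\end{proof}

\subsection{The value of the exponent}
To construct perturbations that attain these bounds, we need the structure to contain the perturbations \eqref{D} formed at $\hX$.

\begin{assumption}\label{ass:range}
$\ran\mathcal D\subset\ran L$.
\end{assumption}

In the positive real case this says that $C$ can be perturbed freely. In the bounded real case it holds if $A$ and $C$ can be perturbed freely. By Lemmas~\ref{lem:onto} and \ref{lem:mult}, it implies Assumption~\ref{ass:cq} and uniqueness of the multiplier.

\begin{theorem}\label{thm:exponent}
Under Assumptions~{\rm\ref{ass:growth}} and {\rm\ref{ass:range}}, the exponent in \eqref{power} satisfies $\theta\le\max_jg_j/a_j$, and the following hold.
\begin{enumerate}
\item[(a)] The square-root law \eqref{sqrt} holds if and only if there is $j$ such that $\Lambda_j\ne0$ and all Jordan blocks of $M(\hX)$ at $\iu\omega_j$ have size two.
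\item[(b)] If for each $j$ either $\Lambda_j\succ0$ or $g_j=1$, then
\[
\theta=\max_j\frac{g_j+r_j}{2a_j}.
\]
In particular, $\theta=\max_jg_j/a_j$ if all $\Lambda_j\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal W$ be the set of those $j$ with $\Lambda_j=0$ for which $g_j=1$ or $a_j=2g_j$. Put $\theta_j=g_j/(2a_j)$ for $j\in\mathcal W$ and $\theta_j=g_j/a_j$ otherwise. We will show
\begin{equation}\label{upper}
\theta\le\max_j\theta_j .
\end{equation}
Together with Theorem~\ref{thm:power}, this proves all claims. Indeed, if the condition in (a) fails, then every $\theta_j<1/2$. Under the condition in (b), $\theta_j=(g_j+r_j)/(2a_j)$ for every $j$.

{\it Step 1: a feedback that links the Jordan blocks.} For $j\notin\mathcal W$, the Jordan form of $F$ at $\iu\omega_j$ is a $b_j\times b_j$ matrix with $g_j-1$ zeros on the superdiagonal. Replace these zeros by $\eta>0$, and add $\pm\eta$ to the lower left entry. The characteristic polynomial becomes
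\[
(\lambda-\iu\omega_j)^{b_j}\mp\eta^{g_j}.
\]
We choose the sign so that $(\iu y)^{b_j}=\pm1$ has no real solution $y$. Then all roots satisfy
\begin{equation}\label{roots}
|\operatorname{Re}\lambda|\ge c\,\eta^{g_j/b_j}=c\,\eta^{2\theta_j}.
\end{equation}
We use conjugate Jordan bases at conjugate eigenvalues and a real one at zero, and leave all other Jordan blocks unchanged. This gives a real matrix $F^\eta=F+O(\eta)$.

We claim that there is $K_\eta=\hK+O(\eta)$ such that $F_{K_\eta}$ and $F^\eta$ have the same characteristic polynomial. The controllable subspace of $(A,B)$ is invariant under every $F_K$. The map induced on the quotient is that of $A$, which is stable. So this subspace contains the generalized eigenspaces of $F$ for the imaginary eigenvalues, and it suffices to treat controllable $(F,B)$.

In that case the map $(\Sigma,K)\mapsto\Sigma F_K\Sigma^{-1}$ is a submersion at $(I,\hK)$. Indeed, if the functional $\tr(Y\,\cdot\,)$ annihilates the range of its derivative, then $YF=FY$ and $YB=0$. Hence $YF^iB=0$ for all $i$, and $Y=0$. A smooth local right inverse of the submersion provides $K_\eta$.

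{\it Step 2: the size of the perturbation.} For $K$ near $\hK$, let $\Pi_K$ be the spectral projector of $F_K$ for the eigenvalues near $\pm\iu\omega_j$, $j\in\mathcal W$. It is real and analytic in $K$. With Lemma~\ref{lem:family} and the pseudoinverse $L^\dagger$, define
\[
Y(K,\tau)=\mathcal D[\Delta(K,\tau\Pi_K^\top\Pi_K)],\qquad Z(K,\tau)=\hZ+L^\dagger[Y(K,\tau)].
\]
By Assumption~\ref{ass:range}, $X+L[Z(K,\tau)]=\hX+Y(K,\tau)$. This system is passive for $\tau\ge0$.

Differentiate \eqref{family} at $(K,\tau)=(\hK,0)$ and $s=\iu\omega_j$, and compress by $V_j$. Since $W(\iu\omega_j)V_j=0$, we obtain
\begin{equation}\label{first}
T_j[\partial_KY]=0,\qquad
T_j[\partial_\tau Y]=(\Pi_{\hK}U_j)^*\Pi_{\hK}U_j=
\begin{cases}U_j^*U_j\succ0,&j\in\mathcal W,\\ 0,&j\notin\mathcal W.\end{cases}
\end{equation}
Now $\hE=L^*T^*[\Lambda]$, and $\Lambda_j=0$ for $j\in\mathcal W$. So the derivative of $\|Z(K,\tau)\|$ vanishes at $(\hK,0)$, and
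\begin{equation}\label{cost}
\|Z(K_\eta,\eta)\|\le\oeps+O(\eta^2).
\end{equation}

{\it Step 3: the eigenvalues for $j\notin\mathcal W$.} Consider \eqref{model} with $K=K_\eta$ and $Q_0=\eta\Pi_K^\top\Pi_K$. The subspace $\ker\Pi_K\times\{0\}$ is invariant, and the matrix acts on it as $F_K$. So the $b_j$ roots in \eqref{roots} are Hamiltonian eigenvalues. More precisely, split the state space into the kernel and range of $\Pi_K$, and use the dual splitting for the second block. Then \eqref{model} is block triangular after reordering, with $F_K|_{\ker\Pi_K}$ and its negative transpose among the diagonal blocks. Hence the roots in \eqref{roots} and their mirror images in the imaginary axis account for all $a_j=2b_j$ eigenvalues near $\iu\omega_j$.

{\it Step 4: the eigenvalues for $j\in\mathcal W$.} By \eqref{first}, as $(z,\eta)\to0$,
\[
\Theta_j(z,Y(K_\eta,\eta))=\Theta_j(z,Y(K_\eta,0))+\eta\,(U_j^*U_j+o(1)).
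\]
The first term on the right is positive semidefinite for real $z$. So Lemma~\ref{lem:local}(ii) gives $|\operatorname{Im}z|\ge c\eta^{1/2}$ for all small zeros of the determinant. If $a_j=2g_j$, this is the bound $c\eta^{2\theta_j}$.

Let now $g_j=1$. The matrix $F_{K_\eta}$ still has the eigenvalue $\iu\omega_j$ with multiplicity $b_j$. By \eqref{model} and \eqref{weier}, the first term equals $(u_j(0,0)+o(1))z^{a_j}$. The small zeros therefore satisfy $z^{a_j}=-\eta(c+o(1))$. Since $a_j$ is even, $|\operatorname{Im}z|\ge c\eta^{1/a_j}=c\eta^{2\theta_j}$.

Altogether, $\alpha(X+L[Z(K_\eta,\eta)])\ge c\,\eta^{2\max_j\theta_j}$. With \eqref{cost}, this proves \eqref{upper}.
\end{proof}

\begin{remark}\rm
In the positive real case, with all of $C$ and nothing else perturbed, both assumptions hold for every admissible non-passive $X$. Part (b) then covers, in particular, all single-input systems. Two cases are not settled here. If a derogatory eigenvalue has a singular multiplier, we decide whether $\theta=1/2$, but in general only bound $\theta$ otherwise. If only $C$ is perturbed in the bounded real case, Assumption~\ref{ass:range} fails, and for Problem 1 only Theorems~\ref{thm:generic} and \ref{thm:power} are available.
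\end{remark}

\section{Problem 2: distance to the nearest non-passive system}\label{sec:two}
In the setting of \eqref{f2}, all systems $X+L[Z]$ with $\|Z\|\le\oeps$ are passive by continuity. For $\hZ\in\mathcal Z$ we use the notation of Section~\ref{sec:local} at $\hX=X+L[\hZ]$, and put
\[
\hE=\hZ/\oeps,\qquad\Omega_j=-T_jL[\hE].
\]
The set $\mathcal Z$ need not be finite. We require only transversality.

\begin{assumption}\label{ass:trans}
$\Omega_j\succ0$ for all $\hZ\in\mathcal Z$ and all $j$.
\end{assumption}

\begin{theorem}\label{thm:two}
Under Assumption~{\rm\ref{ass:trans}},
\begin{equation}\label{limit}
\lim_{\eps\nearrow\oeps}\frac{\oeps-\eps}{f_2(\eps)^2}=\max_{\hZ\in\mathcal Z}\ \max_j\ \lambda_{\max}(\Omega_j^{-1}\Gamma_j).
\end{equation}
Hence $f_2(\eps)\sim\gamma\sqrt{\oeps-\eps}$ for some $\gamma>0$ if and only if, for some $\hZ\in\mathcal Z$, the matrix $M(\hX)$ has a Jordan block of size exactly two at an imaginary eigenvalue.

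The assumption holds if only $C$ is perturbed. For any $L$ and $X\notin\mathcal E_L$, both the assumption and the square-root law hold.
\end{theorem}

\begin{proof}
Write $t=\oeps-\eps$. Fix $\hZ$ and $j$ with $\ell=\lambda_{\max}(\Omega_j^{-1}\Gamma_j)>0$, if there are any. The matrix $\hZ-t\hE$ has norm $\eps$, and by \eqref{expansion}
\[
t^{-1}\Theta_j(\sqrt t\,y,-tL[\hE])\to y^2\Gamma_j+\Omega_j
\]
locally uniformly in $y\in\mathbb C$. The determinant of the limit is nonzero at $y=0$ and vanishes at $y=\iu\ell^{-1/2}$. Hurwitz's theorem gives $\liminf t/f_2^2\ge\ell$.

Conversely, take a sequence $t\to0$ that realizes $\limsup t/f_2^2$, with minimizers $Z_t$ in \eqref{f2}. Since $f_2\to0$, we may assume $Z_t\to\hZ\in\mathcal Z$. Put $Y_t=L[Z_t-\hZ]$. Along a further subsequence there are a fixed $j$, real numbers $\xi_t\to0$ and unit vectors $v_t\to v$ with $\Theta_j(\xi_t+\iu f_2,Y_t)v_t=0$. Since $\|Z_t+t\hE\|\le\oeps$, we have
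\[
\Theta_j(\xi_t,Y_t)=\Theta_j(\xi_t,Y_t+tL[\hE])+t(\Omega_j+o(1))\succeq t(\Omega_j+o(1)).
\]
Lemma~\ref{lem:local}(ii) now gives
\[
\limsup\frac t{f_2^2}\le\frac{v^*\Gamma_jv}{v^*\Omega_jv}\le\lambda_{\max}(\Omega_j^{-1}\Gamma_j).
\]
This proves \eqref{limit} and shows that the maximum is attained. The maximum is positive exactly when some $\Gamma_j\ne0$, which is the stated condition on Jordan blocks.

For the last assertions, take a unit vector $w$ and consider
\[
\varphi(Z)=w^*V_j^*\Phi(\iu\omega_j,X+L[Z])V_jw .
\]
On the ball $\|Z\|\le\oeps$ this function attains its minimum $0$ at $\hZ$. Hence $\nabla\varphi(\hZ)=-\mu\hE$ with $\mu=w^*\Omega_jw\ge0$. If only $C$ is perturbed, then $\varphi$ is concave and $0<\varphi(0)\le\mu\oeps$.

If $X\notin\mathcal E_L$, note that $\nabla\varphi(\hZ)=L^*T^*[\Lambda]$, where the only nonzero component of $\Lambda$ is $ww^*$, or its real part if $\omega_j=0$. By Lemma~\ref{lem:exc}(i) this gradient is nonzero. So $\mu>0$ and $\hZ\in\ran L^*T^*$, and Lemma~\ref{lem:exc}(ii) shows that all $a_j=2$.
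\end{proof}

The two problems thus behave differently. One Jordan block of size two suffices in Problem 2. In Theorem~\ref{thm:exponent}(a), a block of size two does not suffice if it shares its eigenvalue with a longer block.

\section{Illustrations}\label{sec:examples}
We take the positive real case and let $L[Z]$ add $Z$ to $C$. Examples can be built from their solutions. Any $W=I+KG$ with stable $A$ is the spectral factor of a passive system $\hX$ with $D=I/2$: solve \eqref{lure} for $P$ and $C$. If $J\ge1$, choose a nonzero positive semidefinite $\Lambda\in\HH$ and put
\begin{equation}\label{inverse}
\hZ=L^*T^*[\Lambda],\qquad X=\hX-L[\hZ].
\end{equation}
Since $\Phi$ is affine in $C$, every passive $X+L[Z]$ satisfies
\[
\langle\hZ,Z-\hZ\rangle=\sum_j\tr\bigl(\Lambda_jV_j^*\Phi(\iu\omega_j,X+L[Z])V_j\bigr)\ge0 .
\]
So $\hX$ is the unique nearest passive system to $X$, and the multiplier is $\Lambda/\|\hZ\|$. This argument applies to every passive $\hX$ with $J\ge1$.

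\subsection{Simultaneous coalescence on an open set of data}
For $n=3$ and $m=1$, the factor $W(s)=s(s^2+1)/(s+1)^3$ gives a system in $\mathcal S_2$, with contact frequencies $0$ and $1$. By the argument just given, the map \eqref{Psi} is injective on $\mathcal S_2\times(0,\infty)^2$, since the nearest system and the multiplier are unique. By invariance of domain its image is open, and it remains nonempty after removal of the closure of $\mathcal E_L$.

For all data in the resulting open set, Theorem~\ref{thm:generic} gives the square-root law. It also shows that at the maximizer two distinct eigenvalues in the closed upper half-plane share the smallest positive real part. The uniqueness hypothesis of \cite{FGL} therefore fails throughout this set.

\subsection{Every rational exponent occurs}
Take
\[
W(s)=\operatorname{diag}\bigl((s/(s+1))^{n_1},\dots,(s/(s+1))^{n_g}\bigr)
\]
with positive integers $n_i$, and $\Lambda_1=I_g$ in \eqref{inverse}. Theorem~\ref{thm:exponent}(b) gives
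\[
\theta=\frac g{2(n_1+\dots+n_g)} .
\]
Every rational number in $(0,1/2]$ has this form. So the set of exponents that occur in Theorem~\ref{thm:power} is exactly $\mathbb Q\cap(0,1/2]$.

\subsection{A cube-root law}
Consider
\[
A=\begin{pmatrix}-1&0&0\\0&-1&0\\0&1&-1\end{pmatrix},\quad
B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad
C=\begin{pmatrix}-4&0&0\\0&-5&-1\end{pmatrix},\quad D=2I .
\]
This is \eqref{inverse} with $\Lambda_1=I$, $\hZ=2G(0)^\top$ and $\oeps=2\sqrt3$. The nearest passive system has
\[
\widehat C=\begin{pmatrix}-2&0&0\\0&-3&1\end{pmatrix},\qquad
\Phi(\iu\omega,\hX)=4\operatorname{diag}\Bigl(\frac{\omega^2}{1+\omega^2},\frac{\omega^4}{(1+\omega^2)^2}\Bigr).
\]
The eigenvalue $0$ of $M(\hX)$ has Jordan blocks of sizes $2$ and $4$. Separately they would suggest the exponents $1/2$ and $1/4$, but Theorem~\ref{thm:exponent} gives
\[
f(\eps)=\gamma\,(\eps-2\sqrt3)^{1/3}(1+o(1)).
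\]
This order is attained by the spectral factors
\[
W_\eta(s)=\begin{pmatrix}s&\eta\\ \eta&s^2\end{pmatrix}\begin{pmatrix}s+1&0\\0&(s+1)^2\end{pmatrix}^{-1},
\]
whose zeros solve $s^3=\eta^2$, at distance $\oeps+O(\eta^2)$.

Suppose instead that only the three nonzero entries of $C$ may change. The nearest passive system is the same. Let $d_1,d_2,d_3$ be the increments of these entries from $\widehat C$. Passivity at $\omega=0$ requires $d_1\ge0$ and $d_2+d_3\ge0$, and $\|Z\|\le\eps$ requires $d_1+d_2+d_3\le\sqrt3(\eps-\oeps)$. The first channel has the Hamiltonian eigenvalues $\pm\sqrt{d_1/2}$, so now $\theta=1/2$. Thus Assumption~\ref{ass:range} cannot be omitted from Theorem~\ref{thm:exponent}.

\end{document}
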